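\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cW}{{\cal W}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Cp}{{\rm Cap}}

\begin{document}

\title{Beyond the Typical Pairs Threshold\\ with the Weight Enumerator Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Critical noise levels derived from the weight enumerator fall short of those
predicted by statistical physics. We show that more can be extracted from the
same data. For binary codes of linear minimum distance on a binary-input
symmetric channel, we prove a decoding criterion that uses only the weight
enumerator and the rate. It strictly improves the typical pairs criterion
whenever the rate is below capacity. In particular, on the binary symmetric
channel the typical pairs threshold is not tight for any regular Gallager
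ensemble of column weight at least three. For linear codes on the Gaussian
channel we obtain a closed formula that improves the tangential-sphere
threshold. For Gallager codes of fixed rate and growing degrees, on channels
with a Gaussian component, our method gives the true gap to capacity to leading
order, while the typical pairs criterion overestimates it by a factor of two.
\end{abstract}

\section{Introduction}

Since Gallager's monograph~\cite{Gallager}, a standard way to prove that a code
tolerates a given noise level has been to discard atypical noise and apply a
union bound over its weight enumerator. The bounds of Poltyrev~\cite{Poltyrev}
and Divsalar~\cite{Divsalar} and the typical pairs bound of Aji et
al.~\cite{Aji} are of this kind; see~\cite{SS} for a survey. Several later
refinements of Poltyrev's tangential-sphere bound turned out to leave its
exponent unchanged~\cite{TS}.

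Van Mourik, Saad and Kabashima~\cite{MSK}, and also~\cite{KNM}, found by the
replica method that Gallager codes tolerate more noise than the typical pairs
bound guarantees. In~\cite{MSK} the weight enumerator is replaced for this
purpose by a quenched quantity, the magnetization enumerator. Rigorous work on
the replica threshold~\cite{Montanari,GMU} relies on the random graph behind the
code. This leaves a basic question. Is the shortfall caused by the weight
enumerator, or by the way in which it has been used?

We show that the usual criterion does not exhaust the weight enumerator. For
binary codes of linear minimum distance we prove the following.
\begin{itemize}
\item On every binary-input symmetric channel that is neither perfect nor
useless, the typical pairs exponent can be increased by an explicit term
proportional to the gap to capacity (Theorem~\ref{t:main}). If the rate is below
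capacity and the old criterion holds, even with equality, then decoding succeeds
on all nearby channels (Theorem~\ref{t:strict}).
\item For linear codes on the Gaussian channel there is a closed formula that
improves the tangential-sphere threshold (Theorem~\ref{t:coth}).
\item Suppose that the channel contains a Gaussian observation of any fixed
strength. For Gallager codes of fixed rate and large degree, the weight
enumerator alone then yields the true gap to capacity to leading order. This is
half of the typical pairs value (Theorems~\ref{t:shift} and~\ref{t:half}).
\end{itemize}
On the binary symmetric channel (BSC) itself we close only part of the
discrepancy.

The idea is to apply the union bound on an auxiliary channel {\em with memory},
steered by the receiver's running estimate of the codeword. Several ingredients
are borrowed. Auxiliary channels are classical in converse bounds with
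feedback~\cite{Haroutunian}, and combining pairwise tests is standard in
statistics~\cite{Birge}. Proposition~\ref{p:lin} uses the entropy power
inequality as in~\cite{Bergmans}. Proposition~\ref{p:shift} shifts the output
along F\"ollmer's drift, a device used by Eldan and Lee~\cite{EL} and
Lehec~\cite{Lehec} to prove anticoncentration.

\section{Codes and channels}

Logarithms are natural, $h$ is the binary entropy and $D$ is the relative
entropy. For random quantities, $o(n)$ and $O(\sqrt n)$ are meant in
probability.

A {\em symmetric channel} has input $x=\pm1$, an output space with an involution
$y\mapsto-y$, and transition densities $Q(y|x)=Q(xy)$ with respect to an
invariant measure. We write
\[
Q(xy)=Q_0(y)\,(1+x\theta(y)),\qquad Q_0(y)=\tfrac12(Q(y)+Q(-y)),\qquad
\mu=\mu(Q)=\int Q_0\,\theta^2 .
\]
Thus $\theta$ is odd and $\E[\theta(y)|x]=\mu x$. The capacity is
\[
\Cp(Q)=\int Q\ln(1+\theta)=\int Q_0\,\phi(\theta),\qquad
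\phi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\]
The channel $Q$ used for transmission is always assumed to have $0<\mu<1$. For
any binary-input channel $V$, symmetric or not, the Bhattacharyya parameter is
$Z(V)=\int\sqrt{V(y|1)V(y|-1)}$.

For a code $\cC_n\subset\{\pm1\}^n$, let $A_d$ be the average number of
codewords at Hamming distance $d$ from a codeword. For a linear code this is the
number of words of weight $d$. Let $R,\delta>0$, and let
$\cW:[\delta,1]\to[-\infty,\infty)$ be upper semicontinuous. A sequence of codes
has {\em profile} $(R,\delta,\cW)$ if its minimum distance is at least
$\delta n$ and
\[
|\cC_n|\le e^{nR+o(n)},\qquad A_d\le e^{n\cW(d/n)+o(n)}\quad
\mbox{uniformly in }d\ge\delta n .
\]
{\em All statements below concern code sequences with a given profile.}
Linearity is assumed only where stated. The transmitted word $X$ is uniform on
$\cC_n$, and the observation $Y$ has density $P_x$ given $X=x$. The codes are
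{\em reliable} if the block error probability of MAP decoding tends to zero.

A {\em test channel} is a symmetric channel $V=Qe^{g}$ with $g$ bounded. The
{\em typical pairs criterion} for reliability is that, for all $w\in[\delta,1]$,
\begin{equation}
\cW(w)<\cK_Q(w):=\sup_V\Big\{w\ln\frac1{Z(V)}-D(Q\|V)\Big\}.
\label{TP}
\end{equation}
Allowing unbounded $g$ with $D(Q\|V)<\infty$ does not change the supremum, as
one sees by truncating $g$ and renormalizing. On the BSC with flip probability
$p<1/2$,
\begin{equation}
\cK_p(w)=h(p)-w\ln2-(1-w)\,h\Big(\frac{p-w/2}{1-w}\Big)\qquad(w\le2p),
\label{KBSC}
\end{equation}
and $\cK_p(w)=\infty$ for $w>2p$. This is the exponent of~\cite{Aji}. The
Gaussian channel $G_T$ has output $Tx+N(0,T)$, so that $T=2E_s/N_0$. Restricting
(\ref{TP}) to Gaussian $V$ gives the threshold of the tangential-sphere and
Divsalar bounds, which can be written as
\begin{equation}
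\frac2{wT}<\coth\cW(w)+1+\frac2T\qquad\mbox{whenever }\cW(w)>0 .
\label{TSB}
\end{equation}

Our main example is Gallager's ensemble with $K$ ones per row and $C$ per
column, where $K>C\ge3$. Here $R=(1-C/K)\ln2$ and
\begin{equation}
\cW(w)=h(w)-\frac CK\ln2+\frac CK\inf_{|t|<1}
\Big\{K\,D\Big(w\Big\|\frac{1-t}2\Big)+\ln(1+t^K)\Big\}.
\label{WG}
\end{equation}
We use the following known facts (\cite[Ch.~2 and App.~A]{Gallager};
see also~\cite{RU}). The function (\ref{WG}) has maximum $R$. It is continuous
on $[0,1]$ for even $K$. For odd $K$ it is continuous on $[0,1-1/K]$ and equals
$-\infty$ beyond. It is negative between $0$ and its first positive zero, and
this zero tends to $h^{-1}(\ln2-R)$ as $K\to\infty$ at fixed rate. For any
$\delta$ below this zero, all but a vanishing fraction of the ensemble has
profile $(R,\delta,\cW)$ and rate $R+o(1)$. By {\em Gallager codes} we mean such
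typical members.

\section{The test channel approach}

Call a pair $(\kappa,\Gamma)$ with $0<\kappa\le1$ {\em admissible} if there are
probability densities $V_x$, $x\in\cC_n$, on the observation space such that
\begin{equation}
\int\sqrt{V_xV_{x'}}\le\kappa^{d(x,x')}\quad\mbox{for all }x,x',\qquad
\ln\frac{P_X(Y)}{V_X(Y)}\le n\Gamma+o(n).
\label{adm}
\end{equation}
The second condition refers to the true channel. The $V_x$ need not be products,
and they may depend on the code.

\begin{lemma}\label{l:union}
Suppose that for every $w\in[\delta,1]$ some admissible pair satisfies
$\cW(w)<w\ln(1/\kappa)-\Gamma$. Then the codes are reliable.
\end{lemma}

\begin{proof}
By semicontinuity and compactness, there are $\epsilon>0$ and finitely many
admissible pairs $(\kappa_j,\Gamma_j)$, with densities $V^j_x$, such that each
$w$ has an index $j(w)$ for which the inequality holds with margin $2\epsilon$.
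Say that $x$ beats $x'$ if $V^j_x(Y)>V^j_{x'}(Y)$ for $j=j(d(x,x')/n)$. At most
one codeword beats all others, and we decode to it.

With probability tending to one, $P_X(Y)\le e^{n(\Gamma_j+\epsilon)}V^j_X(Y)$
for all $j$. If this holds and $X$ fails to beat $x'$, then
$P_X\le e^{n(\Gamma_j+\epsilon)}(V^j_XV^j_{x'})^{1/2}$ at $Y$. The error
probability is therefore at most
\[
o(1)+\sum_{d\ge\delta n}A_d\,\kappa_{j(d/n)}^{\,d}\,
e^{n(\Gamma_{j(d/n)}+\epsilon)}\le o(1)+n\,e^{-\epsilon n+o(n)} .
\]
MAP decoding does at least as well. \qed
\end{proof}

A memoryless test channel gives the pair $(Z(V),D(Q\|V))$, and hence (\ref{TP}).
We now construct better pairs.

\subsection*{Reading the output letter by letter}

Let $\ell_i=\E[X_i|Y_1,\dots,Y_{i-1}]$ and $\gamma=1-R/\Cp(Q)$.

\begin{lemma}\label{l:bias}
We have $\sum_i\ell_i^2\ge n\gamma+o(n)$. For every bounded function $\beta$ we
have $\sum_i(X_i-\ell_i)\beta(\ell_i)=O(\sqrt n)$.
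\end{lemma}

\begin{proof}
Given the earlier outputs, $Y_i$ has density $Q_0(1+\ell_i\theta)$. Hence
\[
\sum_i\ln(1+\ell_i\theta(Y_i))
=\ln\frac1{|\cC_n|}\sum_{x\in\cC_n}\prod_i(1+x_i\theta(Y_i))
\ge n\Cp(Q)-nR+o(n),
\]
where we kept the term $x=X$ and used the law of large numbers. Given the
earlier outputs, the $i$th term on the left has mean
$\int Q_0\phi(\ell_i\theta)\le\ell_i^2\Cp(Q)$. Its second moment is at most
$\sup_{0<t\le2}t\ln^2t<1$. So the left side is at most
$\Cp(Q)\sum_i\ell_i^2+O(\sqrt n)$, which proves the first claim.

For the second claim write
\[
\mu\sum_i(X_i-\ell_i)\beta(\ell_i)=\sum_i(\theta(Y_i)-\mu\ell_i)\beta(\ell_i)
-\sum_i(\theta(Y_i)-\mu X_i)\beta(\ell_i).
\]
Both sums on the right are martingales with bounded increments: the first for
the filtration of the outputs, the second for this filtration enlarged by $X$.
\qed
\end{proof}

Let $\tau(Q,V)=\frac12\int|Q-V|$ be the total variation distance.

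\begin{lemma}\label{l:asym}
Let $V$ be a test channel and $c=\tau(Q,V)^2/4$. There are binary-input channels
$V^\ell$, $\ell\in[-1,1]$, with $\ln(V^\ell(y|x)/Q(y|x))$ uniformly bounded,
such that $Z(V^\ell)\le Z(V)$ and
\begin{equation}
\sum_{x=\pm1}\frac{1+x\ell}2\,D\big(Q(\cdot|x)\,\|\,V^\ell(\cdot|x)\big)
\le D(Q\|V)-c\,\ell^2 .
\label{gain}
\end{equation}
If $Q$ and $V$ are BSCs with flip probabilities $p$ and $q$, where
$0<q\le p<1/2$, the same holds with $c=(p-q)^2/(p+q-2pq)$.
\end{lemma}

\begin{proof}
Let $x$ have mean $\ell$ and be sent through $Q$. We need
$\E\ln(V^\ell(y|x)/V(xy))\ge c\ell^2$. Put $S=\{Q>V\}$,
$\varphi=1_S-\int_SV$ and $z=\ell\tau/2$, and define
\[
V^\ell(y|x)=V(xy)\,\big(1+zx\varphi(xy)\big).
\]
This is a channel, since $\int V\varphi=0$ and $|z\varphi|\le1/2$. By the
arithmetic--geometric mean inequality,
\[
Z(V^\ell)\le\int\sqrt{V(y)V(-y)}\,
\Big(1+\frac z2\big(\varphi(y)-\varphi(-y)\big)\Big)=Z(V).
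\]
The variables $x$ and $xy$ are independent, and $\int Q\varphi=\tau$. Since
$\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the expectation in question is at least
$z\ell\tau-z^2=\ell^2\tau^2/4$.

For the BSC put $\bar p=1-p$, $u=q/(1-q)$ and
\[
\zeta=\frac{p-\bar pu}{p+u+\bar pu^2}\in[0,1),\qquad z=\zeta\ell .
\]
Let $V^\ell$ flip or keep the input $x$ with the respective probabilities
\[
q\,\frac{(1+xz)^2}{1+uz^2},\qquad(1-q)\,\frac{(1-xuz)^2}{1+uz^2}.
\]
These sum to one. Since $(1+z)(1+uz)+(1-z)(1-uz)=2(1+uz^2)$, we have
$Z(V^\ell)=2\sqrt{q(1-q)}=Z(V)$. The expectation in question is
\[
2p\,\E\ln(1+xz)+2\bar p\,\E\ln(1-xuz)-\ln(1+uz^2).
\]
The first two terms together equal
\[
\sum_{k\ge1}2\ell^{2k}\zeta^{2k-1}\Big[p\Big(\frac1{2k-1}-\frac\zeta{2k}\Big)
-\bar pu^{2k-1}\Big(\frac1{2k-1}+\frac{u\zeta}{2k}\Big)\Big].
\]
Each square bracket is at least
$[p(1-\zeta)-\bar pu(1+u\zeta)]/(2k-1)=u\zeta/(2k-1)\ge0$. Keeping only $k=1$
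and using $\ln(1+uz^2)\le uz^2$, we obtain the lower bound
\[
\ell^2\big[2\zeta(p-\bar pu)-\zeta^2(p+u+\bar pu^2)\big]
=\frac{\ell^2(p-\bar pu)^2}{(1+u)(p+\bar pu)}
=\frac{\ell^2(p-q)^2}{p+q-2pq}
\]
as required. \qed
\end{proof}

\begin{proposition}\label{p:seq}
For $V$ and $c$ as in Lemma~\ref{l:asym}, the pair $(Z(V),\,D(Q\|V)-c\gamma)$ is
admissible.
\end{proposition}

\begin{proof}
Set $V_x(y)=\prod_iV^{\ell_i}(y_i|x_i)$, where
$\ell_i=\ell_i(y_1,\dots,y_{i-1})$. The essential point is that $\ell_i$ does
not depend on $x$. Integrate $\sqrt{V_xV_{x'}}$ over $y_n$, then over $y_{n-1}$,
and so on. Step $i$ gives the factor $1$ if $x_i=x_i'$, and a factor at most
$Z(V)$ otherwise. This is the first condition in (\ref{adm}).

The logarithm $\ln(P_X/V_X)$ is a sum of $n$ bounded terms. Given $X$ and the
earlier outputs, the $i$th has mean
$D(Q(\cdot|X_i)\|V^{\ell_i}(\cdot|X_i))$, which we write as
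$\alpha(\ell_i)+X_i\beta(\ell_i)$ with $\alpha,\beta$ bounded. Replacing the
terms by these means costs $O(\sqrt n)$. By Lemma~\ref{l:bias}, so does
replacing $X_i$ by $\ell_i$. Now $\alpha(\ell)+\ell\beta(\ell)$ is the left side
of (\ref{gain}). Therefore
\[
\ln\frac{P_X}{V_X}\le nD(Q\|V)-c\sum_i\ell_i^2+O(\sqrt n),
\]
and the first part of Lemma~\ref{l:bias} completes the proof. \qed
\end{proof}

\subsection*{Reading a Gaussian output in continuous time}

On $G_T$ we may let the receiver see the whole path $Y_t=tX+B_t$, $t\le T$,
where $B$ is a Brownian motion in ${\mathbb R}^n$. The endpoint is a sufficient
statistic, so the MAP error is unchanged. Densities are taken with respect to
Wiener measure. All drifts below have coordinates bounded uniformly in $n$.
Hence Girsanov's theorem applies, and their integrals against a Brownian motion
are $O(\sqrt n)$ in $L^2$.

\begin{proposition}\label{p:lin}
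Let the codes be linear and $Q=G_T$. Put $s=(e^{2R}-1)/T$ and $r(t)=s/(1+st)$.
For every smooth nondecreasing $b:[0,T]\to[0,\infty)$, an admissible pair is
given by
\[
\ln\frac1\kappa=\frac12\int_0^T(1+b)^2dt,\qquad
\Gamma=\frac12\int_0^Tb^2r\,dt .
\]
\end{proposition}

\begin{proof}
Let $m_t=\E[X|Y_t]$ and $a^x_t=x+b(t)(x-m_t)$, and set
\[
V_x=\exp\Big(\int a^x\cdot dY-\frac12\int|a^x|^2dt\Big).
\]
Then $\sqrt{V_xV_{x'}}$ is the probability density with drift
$(a^x+a^{x'})/2$, multiplied by
$\exp(-\frac18\int|a^x-a^{x'}|^2dt)=\kappa^{d(x,x')}$. With
$J_t=\frac12\int_0^t|X-m|^2dt'$, we also have
\begin{equation}
\ln\frac{P_X}{V_X}=\int b^2dJ+O(\sqrt n)
=b(0)^2J_T+\int_0^T(b^2)'(J_T-J_t)\,dt+O(\sqrt n).
\label{parts}
\end{equation}
The information density at time $t$ is
\[
-\ln\frac1{|\cC_n|}\sum_{x\in\cC_n}e^{(x-X)\cdot(tX+B_t)}
=J_t+\int_0^t(X-m)\cdot dB .
\]
By linearity its law does not depend on $X$. It is a $2\sqrt n$-Lipschitz
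function of $B_t$, so its variance is at most $4nt$. Its mean is
$nI_t:=I(X;Y_t)$. Thus $J_t=nI_t+O(\sqrt n)$ in $L^2$, uniformly in $t$.

Now $Y_t/t$ is distributed as $Y_T/T$ plus independent Gaussian noise of
variance $1/t-1/T$. The entropy power inequality therefore gives
$e^{2I_t}\ge1+(t/T)(e^{2I_T}-1)$. The ratio $(1+v)/(1+vt/T)$ is nondecreasing in
$v$, and $e^{2I_T}-1\le sT+o(1)$. Hence
\[
I_T-I_t\le\frac12\ln\frac{1+sT}{1+st}+o(1)=\frac12\int_t^Tr\,dt'+o(1).
\]
Insert this in (\ref{parts}), using $(b^2)'\ge0$, and undo the integration by
parts. \qed
\end{proof}

Write $U\otimes G_\eta$ for the channel that sends each bit independently
through a symmetric channel $U$ and through $G_\eta$. We allow $U$ to be
useless. Note that $G_T$ is equivalent to $G_{T-\eta}\otimes G_\eta$. Define
\begin{equation}
\Sigma(\mu)=\max_{\delta\le w\le1}
\big\{\cW(w)+w\ln(1-\mu)+(1-w)\ln(1+\mu)\big\}.
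\label{Sigma}
\end{equation}

\begin{proposition}\label{p:shift}
Let $Q=U\otimes G_\eta$ with $0<\eta<1/2$, let $\mu=\mu(Q)$, and put
\[
\Lambda=\Cp(Q)-\max\{\Cp(U),\,\Sigma(\mu(U))\}.
\]
Then an admissible pair is given by
\[
\kappa=\frac{1-\mu}{1+\mu},\qquad
\Gamma=\ln(1+\mu)-\Cp(Q)-(1-2\eta)\Lambda .
\]
\end{proposition}

\begin{proof}
Let $u$ be the output word of $U$, and let $(Y_t)_{t\le\eta}$ be the Gaussian
path. Let $\theta_{t,i}=\tanh({\rm artanh}\,\theta(u_i)+Y_{t,i})$. This is the
estimate of $X_i$ that ignores the code. Put
\[
m_t=\E[X|u,Y_t],\quad v_t=m_t-\theta_t,\quad\Delta_t=\int_0^tv\,dt',\quad
\cE=\int_0^\eta|v|^2dt .
\]
The innovation $N$, given by $dN=dY-m\,dt$, is a Brownian motion for the
receiver's filtration.

{\em Step 1: the densities.} The symmetric channel $V=Q(1+\theta)/(1+\mu)$ has
$Z(V)=\kappa$. Let $\Psi_x(u,y)$ be its $n$-letter density with respect to
$(U_0\otimes N(0,\eta))^n$, and set
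\[
V_x=\Psi_x(u,\,Y_\eta+\Delta_\eta)\,\exp\Big(-\int v\cdot dY-\frac\cE2\Big).
\]
Weight Wiener measure by the exponential factor. For each $u$, the process
$Y+\Delta$ then becomes a Brownian motion. Hence
$\int\sqrt{V_xV_{x'}}=\int\sqrt{\Psi_x\Psi_{x'}}=\kappa^{d(x,x')}$. The case
$x=x'$ shows that $V_x$ is a probability density.

{\em Step 2: the likelihood ratio.} Since $P_x$ depends on the path through the
factor $e^{x\cdot Y_\eta}$, and
$\int v\cdot dY-X\cdot\Delta_\eta=\int v\cdot dB$, we have
\[
\ln\frac{P_X}{V_X}=\frac\cE2+n\ln(1+\mu)-L+O(\sqrt n),
\]
where
$L=\sum_i\ln\big(1+X_i\tanh({\rm artanh}\,\theta_{\eta,i}+\Delta_{\eta,i})\big)$.
The function $\ln(1+x\tanh a)$ has derivative $x-\tanh a$ and second derivative
at least $-1$. By Taylor's formula and the law of large numbers,
\[
L\ge n\Cp(Q)+(X-\theta_\eta)\cdot\Delta_\eta-\tfrac12|\Delta_\eta|^2+o(n).
\]
It\^o's formula gives $d\theta_i=(1-\theta_i^2)(v_i\,dt+dN_i)$. Also
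$(X-m)\,dt=dN-dB$. Consequently
\begin{align*}
(X-\theta_\eta)\cdot\Delta_\eta
&=\int(X-\theta)\cdot v\,dt-\int\Delta\cdot d\theta\\
&=\cE-\int\sum_i\Delta_i(1-\theta_i^2)v_i\,dt+O(\sqrt n).
\end{align*}
The last integral is at most
$\int|\Delta||v|\,dt\le\frac12(\int|v|\,dt)^2\le\eta\cE/2$. Likewise
$|\Delta_\eta|^2\le\eta\cE$. Thus $L\ge n\Cp(Q)+(1-\eta)\cE+o(n)$, and
\[
\ln\frac{P_X}{V_X}\le n\ln(1+\mu)-n\Cp(Q)-(1-2\eta)\frac\cE2+o(n).
\]

{\em Step 3: the energy.} It remains to show that $\cE/2\ge n\Lambda+o(n)$. Let
\begin{equation}
F_t=\ln\sum_{x\in\cC_n}\prod_i(1+x_i\theta_{t,i}).
\label{F}
\end{equation}
Up to a constant, this is the log-likelihood ratio of the observations for
coded against independent uniform inputs. The two drifts are $m$ and $\theta$,
so $F_\eta-F_0=\cE/2+\int v\cdot dN$. The term $x=X$ gives
$F_\eta\ge n\Cp(Q)+o(n)$. In $e^{F_0}$ this term equals $e^{n\Cp(U)+o(n)}$. The
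other terms have total expectation
\[
\sum_{d\ge\delta n}A_d\,(1-\mu(U))^d(1+\mu(U))^{n-d}
\le e^{n\Sigma(\mu(U))+o(n)} .
\]
Markov's inequality now gives $F_\eta-F_0\ge n\Lambda+o(n)$. \qed
\end{proof}

\section{Qualitative picture}

This section is explanatory and is not used in the proofs. The union bound works
equally well on all test channels with a given Bhattacharyya parameter. The
price for returning to the true channel is a relative entropy. If the next input
is more likely to be $+1$, it pays to imitate the true channel more closely on
$+1$ and less closely on $-1$. The saving is of first order in this asymmetry,
and the loss is of second order. Lemma~\ref{l:bias} says that a code operating
below capacity cannot avoid making its inputs partly predictable.

There is a direct link with the magnetization enumerator. On the BSC, the
product $\prod_i(1+x_i\theta(Y_i))$ depends only on the magnetization of the
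candidate noise vector $xY$. Its sum over the code is, up to normalization, the
partition function at Nishimori's condition, whose quenched value is studied
in~\cite{MSK}. The fields that steer our test channels are computed from such
sums. We never have to evaluate them, because their total strength is bounded
from below by the contribution of the transmitted word.

The factor of two can be seen in a single check of weight $K$. It produces an
output parity with a small bias $b$, where $\E b^2=\mu^K$. This costs
$\E\phi(b)\approx\mu^K/2$ in mutual information, whereas the annealed count
(\ref{WG}) charges $\ln(1+\mu^K)\approx\mu^K$. For large $K$ almost all of the
bias arises in the last stretch $\eta$ of the Gaussian observation, and
Proposition~\ref{p:shift} recovers the difference.

\section{Critical noise level - results}

\subsection*{All symmetric channels}

Lemma~\ref{l:union} and Proposition~\ref{p:seq} give the following at once.

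\begin{theorem}\label{t:main}
Let $R<\Cp(Q)$ and $\gamma=1-R/\Cp(Q)$. Codes with profile $(R,\delta,\cW)$ are
reliable on $Q$ if, for every $w\in[\delta,1]$, some test channel $V$ satisfies
\begin{equation}
\cW(w)<w\ln\frac1{Z(V)}-D(Q\|V)+\frac\gamma4\,\tau(Q,V)^2 .
\label{new}
\end{equation}
On the BSC with flip probability $p<1/2$, it suffices that for every
$w\in[\delta,1]$ some $q\in(0,p]$ satisfies
\begin{equation}
\cW(w)<w\ln\frac1{2\sqrt{q(1-q)}}-D(p\|q)+\gamma\,\frac{(p-q)^2}{p+q-2pq}.
\label{newBSC}
\end{equation}
\end{theorem}

Without their last terms, these conditions are (\ref{TP}). The last terms always
matter.

\begin{theorem}\label{t:strict}
Suppose that $R<\Cp(Q)$ and that $\cW(w)\le\cK_Q(w)$ for all $w\in[\delta,1]$,
with equality allowed. Then there is $\epsilon>0$, depending only on $Q$ and the
profile, such that the codes are reliable on every symmetric channel $Q'$ with
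the same outputs and $\tau(Q,Q')<\epsilon$.
\end{theorem}

\begin{proof}
Fix $w$. For small $s>0$ consider the test channel $V=Q\,(1+s(\theta-\mu))$. It
has $D(Q\|V)=O(s^2)$. Since $\theta$ is odd, the arithmetic--geometric mean
inequality gives $Z(V)\le(1-s\mu)Z(Q)$. As $0<\mu<1$, we have $Z(Q)>0$ and
\begin{equation}
\cK_Q(w)>w\ln(1/Z(Q)).
\label{above}
\end{equation}
We claim that (\ref{new}) holds for some $V$. This is clear if
$\cK_Q(w)=\infty$. Otherwise take a maximizing sequence $V_k$ in (\ref{TP}). By
(\ref{above}), $\limsup Z(V_k)<Z(Q)$. Since $Z$ is continuous in total
variation, $\liminf\tau(Q,V_k)>0$. So the right side of (\ref{new}) exceeds
$\cK_Q(w)$ for large $k$, which proves the claim.

By compactness, finitely many test channels $V_j=Qe^{g_j}$ serve all $w$, with a
common positive margin. For $Q'$ use the test channels $V_j'\propto Q'e^{g_j}$.
The $g_j$ are bounded, so $Z(V_j')$, $D(Q'\|V_j')$ and $\tau(Q',V_j')$ are
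continuous in $Q'$ for total variation. The same is true of $\Cp(Q')$, since the
input is binary. Hence Theorem~\ref{t:main} applies to all $Q'$ near $Q$. \qed
\end{proof}

For Gallager codes we also need a known converse, which goes back
to~\cite{Gallager}; see~\cite{WS} for general symmetric channels. We include its
short proof.

\begin{lemma}\label{l:conv}
If Gallager codes are reliable on $Q$, then $\Cp(Q)\ge R+\frac C{2K}\mu^K$.
\end{lemma}

\begin{proof}
Let $\bar P$ be the law of $Y$. Then $D(\bar P\|Q_0^n)=n\Cp(Q)-I(X;Y)$, and
$I(X;Y)\ge nR-o(n)$ by Fano's inequality. Choose $nC/K-o(n)$ linearly
independent checks, and evaluate them on the signs of the $\theta(Y_i)$, using
fair coins for zeros. Condition on the $|\theta(Y_i)|$, which have the same law
under $\bar P$ and $Q_0^n$. Under $Q_0^n$ the parities are independent and
unbiased. Under $\bar P$ each has mean $\prod|\theta(Y_i)|$, the product being
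over its $K$ positions. Relative entropy to a product measure is superadditive,
and $\phi(t)\ge t^2/2$. Hence $D(\bar P\|Q_0^n)\ge(nC/K-o(n))\,\mu^K/2$. \qed
\end{proof}

On the BSC, let $p_{\rm TP}$ be the supremum of the $p<1/2$ that satisfy
(\ref{TP}). Let $p_c$ be the supremum of those for which the codes are reliable.

\begin{corollary}
Suppose that $\cW$ is left-continuous, that $\cW(\delta)\le0$, and that $R$ is
less than the capacity at $p_{\rm TP}$. Then $p_c>p_{\rm TP}$. This applies to
Gallager codes for all $K>C\ge3$.
\end{corollary}

\begin{proof}
Let $p=p_{\rm TP}$, and note that $p\ge\delta/2$. We check that $\cW\le\cK_p$.
For $w<2p$ this follows from the continuity of (\ref{KBSC}) in $p$. For
$w=2p>\delta$ it then follows by left-continuity. For $w=2p=\delta$ it follows
from $\cW(\delta)\le0$, and for $w>2p$ it is trivial. Now apply
Theorem~\ref{t:strict}. For Gallager codes, the condition on $R$ follows from
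Lemma~\ref{l:conv} on letting the noise level increase to $p_{\rm TP}$. \qed
\end{proof}

Table~\ref{tab} shows the size of the effect. Its second row applies to every
code sequence with the given profile, whether or not it has sparse checks.

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$(K,C)$ & $(6,3)$ & $(5,3)$ & $(4,3)$\\
\hline
Typical pairs, (\ref{TP}) & 0.0915 & 0.130 & 0.205\\
Present criterion, (\ref{newBSC}) & 0.094 & 0.133 & 0.208\\
Replica prediction~\cite{MSK} & 0.0998 & 0.1365 & 0.2095\\
Shannon limit & 0.1100 & 0.1461 & 0.2145\\
\hline
\end{tabular}
\medskip
\caption{Critical noise levels on the BSC. The first two rows are rounded
numerical evaluations of the criteria. No proof depends on them.}
\label{tab}
\end{table}

\subsection*{The Gaussian channel}

\begin{theorem}\label{t:coth}
Linear codes with profile $(R,\delta,\cW)$ are reliable on $G_T$ if
\begin{equation}
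\frac2{wT}<\coth\cW(w)+\coth R\qquad\mbox{whenever }\cW(w)>0 .
\label{coth}
\end{equation}
\end{theorem}

\begin{proof}
Fix $w$, and let $0<\omega\le w$ with $\omega<r(T)$. In Proposition~\ref{p:lin}
take $b=\omega/(r-\omega)$, which is positive and increasing. Then
\[
w\ln\frac1\kappa-\Gamma\ge\frac12\int_0^T\frac{\omega r}{r-\omega}\,dt
=\frac12\ln\frac{1/\omega-1/s}{1/\omega-1/s-T}=:H(\omega)>0 .
\]
If $w\ge r(T)$, let $\omega\uparrow r(T)$, so that $H(\omega)\to\infty$.
Otherwise take $\omega=w$. Since $\coth R=1+2/(sT)$, we find
$\coth H(w)=2/(wT)-\coth R$. Thus (\ref{coth}) gives $\cW(w)<H(w)$. In both
cases the hypothesis of Lemma~\ref{l:union} holds at $w$. \qed
\end{proof}

The only change from (\ref{TSB}) is that $1+2/T$ has become $\coth R$. This is a
strict gain precisely when $R<\frac12\ln(1+T)$, which is true whenever binary
codes of rate $R$ can be reliable on $G_T$. For the $(6,3)$ ensemble, numerical
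evaluation shows that the required signal-to-noise ratio per information bit
falls from $0.79$\,dB to $0.66$\,dB.

\subsection*{The exact gap to capacity}

Lemma~\ref{l:union} and Proposition~\ref{p:shift} give our last criterion.

\begin{theorem}\label{t:shift}
Let $Q=U\otimes G_\eta$ with $0<\eta<1/2$. Codes with profile $(R,\delta,\cW)$
are reliable on $Q$ if
\[
\Sigma(\mu(Q))<\Cp(Q)
+(1-2\eta)\big[\Cp(Q)-\max\{\Cp(U),\Sigma(\mu(U))\}\big].
\]
\end{theorem}

We show that it is asymptotically optimal for the Gallager profile. Fix the
ratio $C/K$, hence $R$, and a symmetric channel $U$ with $\Cp(U)<R$. Put
$Q_T=U\otimes G_T$. A useless $U$ gives the Gaussian channel. Define $T_*>0$ by
$\Cp(Q_{T_*})=R$, and let
\[
\mu_*=\mu(Q_{T_*}),\qquad\epsilon_K=\frac CK\,\mu_*^K .
\]
Fix $0<\delta<(1-\mu_*)/2$ with $h(\delta)<\min\{R,\ln2-R\}$. For large $K$,
Gallager codes have the profile $(R,\delta,\cW)$ with $\cW$ as in (\ref{WG}).

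\begin{theorem}\label{t:half}
Fix $\lambda>0$, and define $T$ by $\Cp(Q_T)=R+\lambda\epsilon_K$. The following
hold for all sufficiently large $K$.
\begin{itemize}
\item[(a)] If $\lambda>1/2$, every code sequence with the Gallager profile is
reliable on $Q_T$.
\item[(b)] If $\lambda<1/2$, Gallager codes are not reliable on $Q_T$.
\item[(c)] The typical pairs criterion (\ref{TP}) holds if $\lambda>1$ and fails
if $\lambda<1$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $o(\cdot)$ refers to $K\to\infty$. We have
$d\Cp(Q_T)/dT=(1-\mu)/2$ by~\cite{GSV}, and
$d\mu/dT=\E(1-\theta^2)^2\in(0,1]$ by It\^o's formula. Hence
$T-T_*=O(\epsilon_K)$, and $\mu=\mu(Q_T)$ satisfies $\mu^K=(1+o(1))\mu_*^K$.
Part (b) now follows from Lemma~\ref{l:conv}.

For (a) we first show that, uniformly for $\nu$ in compact subsets of $(0,1)$,
\begin{equation}
\Sigma(\nu)\le R+(1+o(1))\frac CK\,\nu^K .
\label{SG}
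\end{equation}
Choose $t=1-2w$ in (\ref{WG}). The expression maximized in (\ref{Sigma}) is then
at most
\[
R+\frac CK\ln(1+t^K)-D\Big(w\Big\|\frac{1-\nu}2\Big).
\]
For $w>1-\delta$ this is less than $R$, because the relative entropy is at least
$\ln2-h(\delta)>(C/K)\ln2$. For the other $w$ we have $|t|\le1-2\delta$, and
Pinsker's inequality gives the bound $R+(C/K)|t|^K-(t-\nu)^2/2$. This exceeds
$R$ only if $|t-\nu|\le\sqrt2\,(1-2\delta)^{K/2}$, and then
$|t|^K=(1+o(1))\nu^K$. This proves (\ref{SG}).

Fix $0<\eta<\min\{T_*,1/2\}$ with $(2-2\eta)\lambda>1$. Apply
Theorem~\ref{t:shift} to $Q_{T-\eta}\otimes G_\eta$, which is equivalent to
$Q_T$. For large $K$ we have $\Cp(Q_{T-\eta})<R$, and $\mu(Q_{T-\eta})$ tends to
a limit in $(0,\mu_*)$. By (\ref{SG}), the square bracket in
Theorem~\ref{t:shift} is therefore at least $(\lambda-o(1))\epsilon_K$. So the
right side of that criterion is at least
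$R+((2-2\eta)\lambda-o(1))\epsilon_K$, while the left side is at most
$R+(1+o(1))\epsilon_K$. This proves (a).

For (c), the choice $V=Q_T(1+\theta)/(1+\mu)$ shows that (\ref{TP}) holds when
$\Sigma(\mu)<\Cp(Q_T)$. By (\ref{SG}) this is so if $\lambda>1$. Conversely,
write $Q=Q_T$ and $w_0=(1-\mu)/2$. For any test channel $V$, consider two
probability laws on pairs $(y,\pm)$:
\begin{gather*}
\pi(y,\pm)=Q(y)\,\frac{1\pm\theta(y)}2,\\
\pi'(y,+)=(1-w_0)V(y),\qquad\pi'(y,-)=w_0\frac{\sqrt{V(y)V(-y)}}{Z(V)} .
\end{gather*}
The function $\pi(y,-)=Q_0(1-\theta^2)/2$ is even and has mass $w_0$. Hence
\[
0\le D(\pi\|\pi')=D(Q\|V)-w_0\ln\frac1{Z(V)}+\Cp(Q)-\ln2+h(w_0),
\]
which gives $\cK_Q(w_0)\le h(w_0)-\ln2+R+\lambda\epsilon_K$.

On the other hand, at $w=w_0$ the braces in (\ref{WG}) are at least
$(1-o(1))\mu^K$ for every $t$. If $|t-\mu|\le K^{-2}$, the second term suffices.
For the other $t\ge0$, the first term is at least $1/(2K^3)$. For $t<0$ we have
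$\ln(1+t^K)\ge\ln(1+t)$, while the relative entropy is at least
$c_0(1-\ln(1+t))$ with $c_0>0$ independent of $K$. The braces then exceed $1$
for large $K$. Thus
\[
\cW(w_0)\ge h(w_0)-\ln2+R+(1-o(1))\epsilon_K,
\]
and (\ref{TP}) fails at $w_0$ if $\lambda<1$. \qed
\end{proof}

\section{Conclusions}

The typical pairs threshold is not the limit of what the weight enumerator can
prove. A code below capacity has partly predictable outputs, and a test channel
that follows these predictions gives a strictly better criterion from the same
data. This accounts rigorously for the sign of the discrepancy observed
in~\cite{MSK}, for all $K>C\ge3$. On channels with a Gaussian component, at
fixed rate and large degree, the improvement reaches the true threshold of
Gallager codes to leading order in the gap to capacity. By
Theorem~\ref{t:half}(b), no criterion can do better at that order.

Two questions remain open. We have not determined the best possible criterion
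for a given profile at finite degree. Nor do we know whether
Theorem~\ref{t:half}(a) holds on the BSC with no Gaussian component, where the
output cannot be shifted by a small amount.

\begin{thebibliography}{99}

\bibitem{Aji} S.~Aji, H.~Jin, A.~Khandekar, D.J.C.~MacKay, R.J.~McEliece: BSC
thresholds for code ensembles based on ``typical pairs'' decoding. In: Codes,
Systems, and Graphical Models, Springer (2001).

\bibitem{Bergmans} P.~Bergmans: A simple converse for broadcast channels with
additive white Gaussian noise. IEEE Trans. Inf. Theory {\bf 20} (1974).

\bibitem{Birge} L.~Birg\'e: Approximation dans les espaces m\'etriques et
th\'eorie de l'estimation. Z. Wahrsch. Verw. Gebiete {\bf 65} (1983).

\bibitem{Divsalar} D.~Divsalar: A simple tight bound on error probability of
block codes with application to turbo codes. JPL TMO Progress Report 42-139
(1999).

\bibitem{EL} R.~Eldan, J.R.~Lee: Regularization under diffusion and
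anticoncentration of the information content. Duke Math. J. {\bf 167} (2018).

\bibitem{Gallager} R.G.~Gallager: Low-Density Parity-Check Codes. MIT Press
(1963).

\bibitem{GMU} A.~Giurgiu, N.~Macris, R.~Urbanke: Spatial coupling as a proof
technique and three applications. IEEE Trans. Inf. Theory {\bf 62} (2016).

\bibitem{GSV} D.~Guo, S.~Shamai, S.~Verd\'u: Mutual information and minimum
mean-square error in Gaussian channels. IEEE Trans. Inf. Theory {\bf 51} (2005).

\bibitem{Haroutunian} E.A.~Haroutunian: Lower bound for error probability in
channels with feedback. Probl. Inf. Transm. {\bf 13} (1977).

\bibitem{KNM} Y.~Kabashima, K.~Nakamura, J.~van Mourik: Statistical mechanics of
typical set decoding. arXiv:cond-mat/0106323.

\bibitem{Lehec} J.~Lehec: Regularization in $L_1$ for the Ornstein--Uhlenbeck
semigroup. Ann. Fac. Sci. Toulouse Math. {\bf 25} (2016).

\bibitem{Montanari} A.~Montanari: Tight bounds for LDPC and LDGM codes under MAP
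decoding. IEEE Trans. Inf. Theory {\bf 51} (2005).

\bibitem{MSK} J.~van Mourik, D.~Saad, Y.~Kabashima: Weight vs magnetization
enumerator for Gallager codes. arXiv:cond-mat/0110023.

\bibitem{Poltyrev} G.~Poltyrev: Bounds on the decoding error probability of
binary linear codes via their spectra. IEEE Trans. Inf. Theory {\bf 40} (1994).

\bibitem{RU} T.~Richardson, R.~Urbanke: Modern Coding Theory. Cambridge
University Press (2008).

\bibitem{SS} I.~Sason, S.~Shamai: Performance analysis of linear codes under
maximum-likelihood decoding: a tutorial. Found. Trends Commun. Inf. Theory
{\bf 3} (2006).

\bibitem{TS} M.~Twitto, I.~Sason: On the error exponents of improved tangential
sphere bounds. IEEE Trans. Inf. Theory {\bf 53} (2007).

\bibitem{WS} G.~Wiechman, I.~Sason: Parity-check density versus performance of
binary linear block codes: new bounds and applications. IEEE Trans. Inf. Theory
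{\bf 53} (2007).

\end{thebibliography}

\end{document}
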